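# Minimax Rates for Systematic Generalization in Causal Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In systematic generalization, an agent takes reward-free samples from a few environments and must then plan for every reward in every environment of a larger universe. The environments are $\lambda$-close to an unknown causal model in which each of $d_S$ state features takes $n$ values and has at most $Z$ parents. For horizon $H$ and $M$ training environments, Mutti et al. (2023) give planning error $\epsilon+2\lambda H^3d_Sn^{2Z+1}$ with $\widetilde O(MH^6d_S^3Z^2n^{5Z+3}/\epsilon^2)$ samples. How much of this cost is inherent? We show that $\widetilde O(H^3d_Sn^{Z+1}/\epsilon^2)$ samples give error $\epsilon+\lambda H(H-1)/2$, under fewer assumptions and with a polynomial-time estimator. We prove that this sample complexity is optimal up to a logarithmic factor, and that the residual error is sharp to first order in $\lambda H$. We also determine the value of the assumption that the training environments are balanced. Without it, the best residual error attainable with polynomially many samples is larger by a factor $\min\{d_S,n^Z\}$, up to a logarithm.

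## 1 Introduction

An agent in Reinforcement Learning (RL) is often deployed in an environment on which it was never trained. It can still hope to act well if the environments share their basic mechanisms. For example, the robots in a fleet differ in wear and load, but each joint responds to the same few quantities in nearly the same way. A model of these shared responses, learned on a few robots, should serve any robot on any task.

Mutti et al. (2023) formalized this goal as *systematic generalization*. They recover a dependency graph for each training environment, intersect the graphs, fit a Bayesian network, and plan on it. Their main theorem gives a polynomial sample complexity and a residual error that accounts for the differences between environments. Both bounds are large, and neither comes with a lower bound. What are the optimal sample complexity and residual error, and what does it cost not to know the causal graph?

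In this paper, we answer these questions up to logarithmic factors. Our contributions are:

- **(c1)** An algorithm with sample complexity $\widetilde O(H^3d_Sn^{Z+1}/\epsilon^2)$. It needs neither the diversity assumption nor the factorization of the test environment used by Mutti et al. (§4.1).
- **(c2)** A matching lower bound, which holds for adaptive learners that know the parents of every feature (§4.2).
- **(c3)** Nearly matching upper and lower bounds on the residual error without the evenness assumption (§4.3).
- **(c4)** A polynomial-time estimator that attains (c1) up to logarithmic factors (§4.4).

**Table 1.** Summary of the results. The assumptions are stated in §3.

| | Assumptions | Samples (up to logarithms) | Residual error |
|---|---|---|---|
| Mutti et al. (2023) | 1–4, factored test MDP | $MH^6d_S^3Z^2n^{5Z+3}/\epsilon^2$ | $2\lambda H^3d_Sn^{2Z+1}$ |
| Theorem 4.2 | 1, 2, 4 | $H^3d_Sn^{Z+1}/\epsilon^2$ | $\lambda\binom H2$ |
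| Lower bounds (§4.2) | 1–4 | $H^3d_Sn^{Z+1}/\epsilon^2$ | $(1-\frac1n)(1-\frac{\lambda H}3)\lambda\binom H2$ |
| Theorem 4.7 | 1, 2 | $H^4d_Sn^{3Z+1}/\epsilon^2$ | $O(\min\{d_S,n^Z\}\lambda H^2)$ |

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and $x[U]$ for the restriction of a vector $x$ to the coordinates in $U$.

**Distances.** For distributions $p,q$ on a finite set, let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. Both are metrics, and they satisfy $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le \mathrm{KL}$. Both $\mathrm{TV}$ and $\mathrm{Hel}^2$ are subadditive over product distributions.

**Markov Decision Processes.** A discrete MDP has states $[n]^{d_S}$, actions $[n]^{d_A}$, an initial distribution $\mu$ and a horizon $H$. We put $d=d_S+d_A$ and write $x\in[n]^d$ for a state-action pair. The next state $Y$ is drawn from a time-independent kernel $P(\cdot|x)$. A reward is any function $r:[n]^d\to[0,1]$. The value of a policy $\pi$ is $V^\pi_{P,r}=\mathbb E\sum_{h=1}^Hr(s_h,a_h)$, and its *loss* is $\max_{\pi'}V^{\pi'}_{P,r}-V^\pi_{P,r}$.

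**Sparse Kernels.** Fix $1\le Z\le d$. A *scope* is a subset of $[d]$ of size at most $Z$. A *cell* is a scope together with an assignment of values to its coordinates. A kernel is *$Z$-sparse* if
$$P(\cdot|x)=\bigotimes_{j=1}^{d_S}p_j(x),$$
where each $p_j(x)$ is a distribution on $[n]$ that depends only on $x[Z_j]$, for some scope $Z_j$.

There are at most $(edn/Z)^Z$ cells. For a confidence $\delta\in(0,1)$, we set
$$L=Z\log(edn/Z)+\log(4d_S/\delta).$$
Throughout, $0<\epsilon\le H$, and $\widetilde O$ hides factors polynomial in $L$ and $\log(H/\epsilon)$.

## 3 Problem Formulation

We adopt the setting of Mutti et al. (2023). A *universe* $\mathbb U$ is a possibly infinite set of discrete MDPs that differ only in their kernels $P_i$. The learner has a generative model for a *class* $\mathbb M=\{P_1,\dots,P_M\}\subseteq\mathbb U$: a query $(i,x)$ returns a draw from $P_i(\cdot|x)$. After at most $K$ queries, which may be adaptive, the learner outputs a map $r\mapsto\widehat\pi_r$.

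**Definition 1.** A learner *generalizes with error $\epsilon'$ and confidence $1-\delta$* if, with probability at least $1-\delta$, the loss of $\widehat\pi_r$ is at most $\epsilon'$ for all rewards $r$ and all environments in $\mathbb U$ simultaneously.

### 3.1 The Causal Transition Model

The environments are related through an unknown kernel $P_{\mathcal G}$, the *causal transition model*, whose dependency graph is $\mathcal G$.

**Assumption 1 (Sparseness).** $P_{\mathcal G}$ is $Z$-sparse, with factors $p_j$ and scopes $Z_j$.

**Assumption 2 (Sufficiency).** For some $\lambda\in[0,1]$, we have $\|P_i(\cdot|x)-P_{\mathcal G}(\cdot|x)\|_1\le\lambda$ for all $x$ and all $P_i\in\mathbb U$.

The learner knows $Z$. It does not need to know $\lambda$ or the scopes.

### 3.2 The Training Environments

Let $\mathcal G_i$ contain the edge $(z,j)$ when the law of $Y[j]$ under $P_i(\cdot|x)$ depends on $x[z]$.

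**Assumption 3 (Diversity).** $\mathcal G=\bigcap_{P_i\in\mathbb M}\mathcal G_i=\bigcap_{P_i\in\mathbb U}\mathcal G_i$.

**Assumption 4 (Evenness).** For all $j$ and $x$, the law of $Y[j]$ under the mixture $\frac1M\sum_{i=1}^MP_i(\cdot|x)$ is $p_j(x)$.

Mutti et al. write $P_i=P_{\mathcal G}F_i$ and state evenness as $\mathbb E_iF_i(Y[j]|X)=1$. We read $F_i(Y[j]|X)$ as the ratio of the $j$-th marginals, which gives Assumption 4. The mixture need not be a product distribution. Diversity appears only in our lower bounds, where it strengthens the statements.

## 4 Sample Complexity Analysis

We first give the main upper bound (§4.1) and show that it is tight (§4.2). We then remove evenness (§4.3) and address computation (§4.4). All proofs are in Appendix A, and none relies on a result of Mutti et al.

### 4.1 Sample Complexity of Systematic Generalization

A planner can steer the system to any state, so the model must be accurate at every $x$. With known scopes, this follows from standard concentration. With unknown scopes, the usual tests fall short. Pairwise independence tests miss dependencies such as $Y[j]=X[1]\oplus X[2]$. Comparing two scopes through their union requires tables with $n^{2Z}$ rows.

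We compare two scopes through their *intersection*, so that no table has more than $n^Z$ rows. The selected scope may be wrong, but its predictions are accurate everywhere.

> **Algorithm 1: Causal transition model estimation**
>
> 1. Draw $K$ independent samples $(X,Y)$, with $i\in[M]$ and $X\in[n]^d$ independent and uniform, and $Y\sim P_i(\cdot|X)$.
> 2. For each $j$ and each scope $U$, let $\widehat p_{j,U}(x)$ be the empirical law of $Y[j]$ over the samples with $X[U]=x[U]$ (uniform if there are none).
> 3. For each $j$, let $\widehat Z_j$ be a scope $U$ that minimizes
> $$\mathrm{score}_j(U)=\max_{\text{scopes }T}\ \max_x\ \mathrm{Hel}\big(\widehat p_{j,T}(x),\widehat p_{j,T\cap U}(x)\big).$$
> 4. Output $\widehat P(\cdot|x)=\bigotimes_j\widehat p_{j,\widehat Z_j}(x)$.

**Lemma 4.1.** Under Assumptions 1 and 4, with probability at least $1-\delta$,
$$\max_x\mathrm{Hel}^2\big(\widehat P(\cdot|x),P_{\mathcal G}(\cdot|x)\big)\le\frac{100\,d_Sn^Z(n+L)}K .$$

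As in Mutti et al., a planning oracle returns a policy $\widehat\pi_r$ that is optimal for $(\widehat P,r)$.

**Theorem 4.2.** Under Assumptions 1, 2 and 4, Algorithm 1 with
$$K=\left\lceil\frac{180\,H^3d_S\,n^Z(n+L)}{\epsilon^2}\right\rceil$$
samples, followed by planning, generalizes with confidence $1-\delta$ and error $\epsilon+\epsilon_\lambda$, where $\epsilon_\lambda=\lambda H(H-1)/2$.

Mutti et al. treat a tabular MDP with $S$ states and $A$ actions by setting $n=2$, $d_S=S$ and $d_A=A$. The same substitution gives the following result, provided that the generative model accepts every feature vector.

**Corollary 4.3.** In this encoding, $\widetilde O(H^3S2^Z/\epsilon^2)$ samples give error $\epsilon+\lambda H(H-1)/2$.

Their corresponding bounds are $\widetilde O(MH^6S^4A^2Z^22^{2Z}/\epsilon^2)$ samples and error $\epsilon+2\lambda SAH^3$.

### 4.2 Lower Bounds

A single query reveals all $d_S$ next-state features, so one might hope to remove the factor $d_S$. This is impossible, because a nonlinear reward can aggregate many errors that are individually undetectable.

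**Theorem 4.4.** There is a universal constant $c_0>0$ with the following property. Let $n,Z\ge2$, $H\ge3$, $d_S\ge2Z+2$, $d_A\ge1$ and $\epsilon\le H/1200$. Consider the instances $\mathbb U=\mathbb M=\{P_{\mathcal G}\}$, and give the learner $\mu$ and valid scopes $Z_j$.

**(a)** A learner that generalizes with error $\epsilon$ and confidence $3/4$ on all these instances needs
$$K\ge c_0\,H^3d_Sn^{Z+1}/\epsilon^2 .$$

**(b)** If $d_A\ge d_S/3$, there is a single reward, known in advance, for which loss at most $\epsilon$ with probability $3/4$ on all these instances requires $K\ge c_0H^3d_Sn^Z/\epsilon^2$.

Thus Theorem 4.2 is optimal up to a factor $O(1+L/n)$, which is a constant when $n\ge L$. The same factor bounds the worst-case price of not knowing the graph. Part (b) shows that asking for only one reward saves at most a factor $O(n+L)$. We do not determine the exact dependence on $n$ for that weaker requirement.

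The residual error is also sharp, including its leading constant.

**Proposition 4.5.** For every $n\ge3$, $H$ and $\lambda$, there are an instance satisfying Assumptions 1–4 and a reward such that every policy has loss at least $(1-\frac1n)(1-\frac{\lambda H}3)\epsilon_\lambda$ in some environment.

### 4.3 Systematic Generalization without Evenness

Evenness asks for an exact cancellation among the training environments. Without it, the data come from a kernel that is merely close to $P_{\mathcal G}$. Robust estimation then controls the error for an average $x$. The next lemma converts this into a bound for every $x$, with no dependence on the number of features.

**Lemma 4.6.** Let $P,Q$ be $Z$-sparse kernels, possibly with different scopes, and let $X$ be uniform. With $C_0=2\cdot10^5$,
$$\max_x\mathrm{TV}\big(P(\cdot|x),Q(\cdot|x)\big)\le C_0\,n^Z\ \mathbb E\,\mathrm{TV}\big(P(\cdot|X),Q(\cdot|X)\big).$$

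**Theorem 4.7.** Under Assumptions 1 and 2 alone, $\widetilde O(H^4d_Sn^{3Z+1}/\epsilon^2)$ samples from any one environment suffice to generalize with confidence $1-\delta$ and error
$$\epsilon+O\big(\min\{d_S,n^Z\}\,\lambda H^2\big).$$

Both bounds are of smaller order than those that Mutti et al. give under all four assumptions. We do not claim that this sample complexity is optimal, and our estimator for $d_S>n^Z$ takes exponential time. The factor $\min\{d_S,n^Z\}$, however, is necessary up to a logarithm for any polynomial sample size.

**Theorem 4.8.** Let $n,Z\ge2$, $H\ge3$, $\lambda\in(0,1]$, $d_A\ge Zd_S$ and $K\ge1$. Suppose that
$$\kappa:=\min\{n^Z,\ d_S/\log_2(4K)\}\ge16 .$$
For every learner that makes at most $K$ queries, there are an instance satisfying Assumptions 1–3, a test environment and a reward on which the loss is at least $\frac1{864}\min\{H,\kappa\lambda H^2\}$ with probability at least $1/2$.

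### 4.4 Learning the Causal Model in Polynomial Time

Algorithm 1 enumerates scopes, which takes time $d^{O(Z)}$. We can avoid this by choosing the queries as in group testing. For $R\subseteq[d]$, let $x^R$ be $x$ with the coordinates in $R$ reset to $1$.

> **Algorithm 2: Estimation by group interventions**
>
> Put $\tau=\epsilon/(12Z\sqrt{d_SH^3})$, $B=\lceil n^ZL\rceil$, $G=\lceil32ZL\rceil$ and $N=B(G+1)$.
>
> 1. Draw $B$ uniform *base points* $x$ and $G$ sets $R$, all independently. Each set contains each coordinate independently with probability $1/(4Z)$.
> 2. At each of the $N$ points $x$ and $x^R$, draw $\lceil2(n+L+\log N)/\tau^2\rceil$ samples from the uniform mixture over $\mathbb M$. Let $\widehat p_j(\cdot)$ be the empirical law of $Y[j]$ at that point.
> 3. Put $z$ in $\widehat Z_j$ if, for some base point $x$, more than half of the sets $R\ni z$ satisfy $\mathrm{Hel}(\widehat p_j(x),\widehat p_j(x^R))>2\tau$.
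> 4. Define the $j$-th factor of $\widehat P(\cdot|x')$ as $\widehat p_j(x)$, where $x$ is the first base point that agrees with $x'$ on $\widehat Z_j$ (uniform if there is none).

**Theorem 4.9.** Under Assumptions 1, 2 and 4, Algorithm 2 gives the guarantee of Theorem 4.2 with $O(Z^3L^2)$ times as many samples. On the same event, $\widehat Z_j\subseteq Z_j$ for all $j$. Apart from planning, its running time is polynomial in $d,n^Z,H,1/\epsilon$ and $\log(1/\delta)$.

Since $Z\le L$, the sample complexity remains $\widetilde O(H^3d_Sn^{Z+1}/\epsilon^2)$.

## 5 Related Work

We close by comparing our results with the nearest ones and crediting the techniques that we use.

**Causal RL.** The problem and Assumptions 1–4 are due to Mutti et al. (2023), whose bound is the best previous one that we know for this setting. Mutti et al. (2024) study Bayesian regret in a single environment with a partially known graph.

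**Reward-Free RL.** Near-optimal tabular rates are known (Jin et al. 2020; Zhang, Du, and Ji 2020), but they are exponential in $d_S$ here. Our lower bound follows Jin et al. in using rewards to distinguish the members of a packing. It obtains $H^3$ from slowly exiting states, as in Azar, Munos, and Kappen (2013). The additional work is to make these effects multiply with $d_S$ and $n^Z$ while using only $Z$ parents.

**Factored MDPs.** Sharp bounds are available for known scopes and a given additive reward, both online (Tian, Qian, and Sra 2020; Chen et al. 2021) and with a generative model (Lu et al. 2025; Lu 2026). They do not cover unknown scopes or all rewards at once.

Unknown scopes have been studied in the harder online model (Strehl, Diuk, and Littman 2007; Diuk, Li, and Leffler 2009; Rosenberg and Mansour 2021). The regret bound of Rosenberg and Mansour grows with $\binom dZ$ and with tables of $n^{2Z}$ rows. Neither cost arises in our setting, but we make no claim about online regret.

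**Distribution Estimation.** The score in Algorithm 1 applies the selection principle of Goldenshluger and Lepski (2009) to conditional expectations, which commute under a product design. Hellinger subadditivity is a standard tool for Bayesian networks (Daskalakis and Pan 2017). Nonadaptive search for relevant variables is also classical (Damaschke 2000).

Avital et al. (2026) characterize the total variation between product distributions up to constants. Our Lemma A.4 is an estimate of that kind, which we prove directly in the convex form that Lemma 4.6 needs.

**Misspecification.** The upper bound $\epsilon_\lambda$ is the classical simulation lemma (Kearns and Singh 2002). Theorem 4.8 is a counterpart, for sparse kernels, of the error amplification known for linear features (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020).

## A Proofs

### Proofs of Section 4.1

We start with two standard tools.

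**Lemma A.1.** Let $\widehat p$ be the empirical law of $m$ independent draws from a distribution $p$ on $[n]$. For every $u>0$,
$$\Pr\big(\mathrm{Hel}^2(\widehat p,p)>2(n+u)/m\big)\le e^{-u}.$$

*Proof.* Agrawal (2020, Theorem I.3) shows that $\mathbb E\,e^{t\,\mathrm{KL}(\widehat p\|p)}\le(1-t/m)^{-(n-1)}$ for $0\le t<m$. Take $t=m/2$, and apply Markov's inequality and $\mathrm{Hel}^2\le\mathrm{KL}$. ∎

**Lemma A.2.** For all kernels $P,Q$, all policies $\pi$ and all rewards $r$, the difference $|V^\pi_{P,r}-V^\pi_{Q,r}|$ is at most each of
$$\binom H2\max_x\mathrm{TV}\big(P(\cdot|x),Q(\cdot|x)\big)\qquad\text{and}\qquad\tfrac23H^{3/2}\max_x\mathrm{Hel}\big(P(\cdot|x),Q(\cdot|x)\big).$$

*Proof.* Call the two maxima $\rho$ and $\eta$. The trajectory up to $(s_h,a_h)$ involves $h-1$ transitions. Coupling them one at a time shows that its two laws are within $(h-1)\rho$ in TV.

The affinity $\sum\sqrt{pq}=1-\mathrm{Hel}^2/2$ of the two laws is at least $(1-\eta^2/2)^{h-1}$, as one sees by summing out the steps from last to first. Hence their TV is also at most $\eta\sqrt{h-1}$.

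The expected rewards at step $h$ differ by at most this TV. Summing over $h$ gives both bounds. ∎

For a factor $p_j$ with scope $Z_j$ and a uniform $X$, define
$$p_{j,U}(x)=\mathbb E\big[p_j(X)\mid X[U]=x[U]\big].$$
The coordinates of $X$ are independent, so
$$p_{j,U}=p_{j,U\cap Z_j},\qquad p_{j,Z_j}=p_j. \tag{1}$$

**Proof of Lemma 4.1.** We may assume $K\ge8n^ZL$, since otherwise the claimed bound exceeds $2$. By the Chernoff bound, a given cell receives fewer than $K/(2n^Z)$ samples with probability at most $e^{-L}$.

Condition on which samples fall in the cell $(U,x[U])$. By evenness, their values of $Y[j]$ are independent draws from $p_{j,U}(x)$. Apply Lemma A.1 with $u=L$, and take a union bound over cells and features. With probability at least $1-\delta$,
$$\mathrm{Hel}\big(\widehat p_{j,U}(x),p_{j,U}(x)\big)\le\tau:=2\sqrt{n^Z(n+L)/K}\qquad\text{for all }j,U,x. \tag{2}$$

Assume (2). By (1), the tables $\widehat p_{j,T}$ and $\widehat p_{j,T\cap Z_j}$ estimate the same function, so $\mathrm{score}_j(Z_j)\le2\tau$. The minimizer $U=\widehat Z_j$ therefore has score at most $2\tau$. Taking $T=Z_j$ in its score, we get, for every $x$,
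$$\mathrm{Hel}\big(p_j(x),p_{j,U\cap Z_j}(x)\big)\le\tau+2\tau+\tau .$$
By (1) and (2), $\widehat p_{j,U}(x)$ is within $\tau$ of $p_{j,U\cap Z_j}(x)$, and hence within $5\tau$ of $p_j(x)$. Subadditivity now bounds the squared Hellinger distance of the products by $25d_S\tau^2$. ∎

**Proof of Theorem 4.2.** On the event of Lemma 4.1, Lemma A.2 gives, for all $\pi$ and $r$,
$$|V^\pi_{\widehat P,r}-V^\pi_{P_{\mathcal G},r}|\le\tfrac23\sqrt{100/180}\ \epsilon\le\epsilon/2 .$$
Assumption 2 and Lemma A.2 give $|V^\pi_{P_{\mathcal G},r}-V^\pi_{P_i,r}|\le\frac\lambda2\binom H2=\epsilon_\lambda/2$ for every $P_i\in\mathbb U$.

Thus every policy has values under $\widehat P$ and $P_i$ that differ by at most $(\epsilon+\epsilon_\lambda)/2$. A maximizer under $\widehat P$ loses at most twice this amount under $P_i$. ∎

### Proofs of Section 4.2

The next lemma shows that a sinusoidal reward aggregates small biases. We use that the slope of $\sin$ on $[-1,1]$ is at least $1/2$.

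**Lemma A.3.** Let $m\ge1$ and $\alpha=m^{-1/2}$. If $\xi\in\{-1,0,1\}$ has mean $\nu\in[0,\alpha/2]$, then $\mathbb Ee^{\mathrm i\alpha\xi}=Re^{\mathrm i\varphi}$ with
$$R\ge1-\tfrac1{2m},\qquad \alpha\nu/2\le\varphi\le1/m .$$
For $m$ independent such variables, $\mathbb E\sin(\alpha\sum_j\xi_j)\ge\frac\alpha8\sum_j\mathbb E\xi_j$.

*Proof.* The real part of $\mathbb Ee^{\mathrm i\alpha\xi}$ lies in $[\cos\alpha,1]\subseteq[1-\frac1{2m},1]$, and the imaginary part is $\nu\sin\alpha$. Hence $\varphi\le2\alpha\nu\le1/m$, and
$$\varphi\ge\arctan(\nu\sin\alpha)\ge\tfrac\pi4\sin(1)\,\alpha\nu\ge\alpha\nu/2 .$$
For the last claim, the expectation equals $(\prod_jR_j)\sin(\sum_j\varphi_j)$, where $\prod_jR_j\ge1/2$ and $\sum_j\varphi_j\in[0,1]$. ∎

**Proof of Theorem 4.4.** Put
$$m=\Big\lfloor\frac{d_S-Z-1}3\Big\rfloor\ge\frac{d_S}{12},\qquad k=\max\{1,\lfloor n/3\rfloor\}\ge\frac n5,\qquad\alpha=m^{-1/2},\qquad\gamma=\frac{600\,\alpha\epsilon}H\le\frac\alpha2 .$$
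Let $\ell=k$ in part (a) and $\ell=1$ in part (b).

*Step 1: the instances.* First let $n\ge3$. The state has the following features, and any remaining features are constant.

- **Context.** There are $Z$ features that never change. They hold $c=(w,u)$, which is initially uniform on $\mathcal C=[k]\times[n]^{Z-1}$.
- **Flag.** One feature is on at step 1 and off afterwards.
- **Switches.** A switch consists of a *pulse* and a *latch*, both initially off. The next pulse is on exactly when the flag is on and a designated action feature equals 1. The next latch is on exactly when the latch or the pulse is on. Part (a) uses one switch. Part (b) uses $m$ switches, with distinct action features.
- **Payloads.** There are $m$ features $y_j$. Their values include $k$ *waiting values* and $2\ell$ *marks* $(i,\sigma)\in[\ell]\times\{\pm1\}$. Each payload starts at the waiting value $w$.

The *sign* of a switch is $+1$ if its latch is on and $-1$ otherwise. It is $-1$ at steps 1 and 2. From step 3 onward, it is determined by the first action.

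The unknown parameter is $\theta\in\{\pm1\}^{\mathcal C\times[m]\times[\ell]}$, of dimension $D=|\mathcal C|m\ell$. At a waiting value $w'$, payload $j$ stays put with probability $1-1/H$. Otherwise it *jumps* to a mark, choosing $(i,\sigma)$ with probability
$$\frac{1+\gamma\sigma\,\theta_{(w',u),j,i}}{2\ell}.$$
All other values are absorbing. The parents of a payload are itself and $u$, so the kernel $P_\theta$ is $Z$-sparse, with scopes that do not depend on $\theta$.

For $n=2$ we have $k=\ell=1$, and we modify the payloads as follows. Both values are marks, and the initial mark is fixed. The jump rule with $w'=1$ applies at every step. A payload that does not jump takes a uniform mark if the flag is on, and otherwise stays put. To make room for the flag as a parent, we take $u\in[2]^{Z-2}$.

In both cases $|\mathcal C|\ge n^Z/5$. Given $c$, the initial state is deterministic, and the payload processes are independent of one another and of the first action.

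For $g\in\{-1,0,1\}^\ell$, define $f_g(i,\sigma)=\sigma g_i$ on marks and $f_g=0$ elsewhere. Let $\beta_h=1-(1-1/H)^{h-1}$. At a step $h\ge3$,
$$\mathbb E_\theta[f_g(y_j)\mid c]=\frac{\beta_h\gamma}\ell\sum_ig_i\theta_{c,j,i}. \tag{3}$$
Moreover,
$$\sum_{h=3}^H\beta_h\ge\sum_{t=2}^{H-1}\frac t{2H}\ge\frac H9. \tag{4}$$

*Step 2: separation.* Fix $\theta$ and $\theta'$, and let $\Delta_c$ count the pairs $(j,i)$ on which they differ in context $c$. We construct a reward for which every policy satisfies, conditionally on $c$,
$$\text{loss under }\theta+\text{loss under }\theta'\ \ge\ \frac{\alpha\gamma H\Delta_c}{72\,\ell}. \tag{5}$$

For part (a), let $g(c,j)=(\theta_{c,j,\cdot}-\theta'_{c,j,\cdot})/2$, let $b$ be the sign of the switch, and set
$$r=\tfrac12+\tfrac b2\sin\Big(\alpha\sum_jf_{g(c,j)}(y_j)\Big).$$
By (3), under $\theta$ the variables $f_{g(c,j)}(y_j)$ have means in $[0,\gamma]$ that add up to $\beta_h\gamma\Delta_c/\ell$. By Lemma A.3 and (4), choosing $b=+1$ beats choosing $b=-1$ by at least the right side of (5).

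Under $\theta'$ the means are negated, so $b=-1$ wins by at least the same amount. The law of the first action is the same in both instances, and later actions have no effect. This proves (5).

For part (b), let $b_j$ be the signs of the $m$ switches and set
$$r=\tfrac12+\tfrac12\sin\Big(\alpha\sum_jb_jf_1(y_j)\Big).$$
This reward does not depend on $\theta$ or $\theta'$. Under $\theta$, at a step $h\ge3$, the variables $\theta_{c,j}f_1(y_j)$ are i.i.d. with mean $\beta_h\gamma$. With $R_h,\varphi_h$ from Lemma A.3, the expected reward given $c$ and $b$ is
$$\tfrac12+\tfrac12R_h^m\sin\Big(\varphi_h\sum_jb_j\theta_{c,j}\Big).$$
The argument of the sine lies in $[-1,1]$, and $R_h^m\ge1/2$. Hence each $j$ with $b_j\ne\theta_{c,j}$ costs at least $\varphi_h/4\ge\alpha\beta_h\gamma/8$ at step $h$. Any $b$ has at least $\Delta_c$ disagreements with $\theta_c$ and $\theta'_c$ combined, so (4) gives (5).

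*Step 3: information.* By the Varshamov–Gilbert bound, there is a set $\Theta$ of at least $e^{D/8}$ parameters with pairwise Hamming distances at least $D/4$. For two of them, $\Delta_c$ averages at least $m\ell/4$ over $c$. The average of (5) is then at least $600\epsilon/288>2\epsilon$. Therefore the sets $E_\theta$ of outputs that are successful for $\theta\in\Theta$ are disjoint.

Let $P_0$ be the kernel with $\gamma=0$. Some $\theta\in\Theta$ has $\Pr_0(E_\theta)\le1/|\Theta|$, whereas $\Pr_\theta(E_\theta)\ge3/4$.

By convexity of KL and the bound $\mathrm{KL}\le\chi^2$, each payload contributes at most $\gamma^2/H$ to $\mathrm{KL}(P_\theta(\cdot|x)\|P_0(\cdot|x))$, for every $x$. The chain rule and data processing give
$$\frac{Km\gamma^2}H\ge\mathrm{kl}\Big(\frac34,\frac1{|\Theta|}\Big)\ge\frac{\log|\Theta|}6\ge\frac D{48}.$$
Here $\mathrm{kl}$ is the binary divergence. The middle inequality follows from $\mathrm{kl}(\frac34,\frac12)>0.13$ when $|\Theta|=2$, and from $\mathrm{kl}(\frac34,\frac1{|\Theta|})\ge\frac34\log|\Theta|-0.57$ when $|\Theta|\ge3$.

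Since $m\gamma^2=600^2\epsilon^2/H^2$ and $D\ge d_Sn^Z\ell/60$, both parts follow. ∎

**Proof of Proposition 4.5.** Take $d_S=d_A=Z=1$. Every state except the initial one is absorbing. One *good* state has reward 1, and all other states, including a *bad* one, have reward 0.

From the initial state, $P_{\mathcal G}$ moves to the good state and to the bad state with probability $\lambda/2$ each, and otherwise stays. For $i\in[n]$, the kernel $P_i$ leaves with probability $\lambda$. It goes to the good state if the action is $i$, and to the bad state otherwise. Assumptions 1–4 hold for $\mathbb U=\{P_{\mathcal G},P_1,\dots,P_n\}$ and $\mathbb M=\{P_{\mathcal G}\}$.

The optimal value in each $P_i$ is
$$W=\sum_{t=0}^{H-1}\big(1-(1-\lambda)^t\big)\ge\lambda\binom H2-\lambda^2\binom H3\ge\Big(1-\frac{\lambda H}3\Big)\epsilon_\lambda .$$
For a fixed policy, the joint law of the exit time and the action taken at exit does not depend on $i$. Its values in $P_1,\dots,P_n$ therefore sum to $W$, and one of them is at most $W/n$. ∎

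### Proofs of Section 4.3

We need a substitute for total variation that is both additive and convex. For $t>0$, define
$$D_t(p,q)=\sum_y\frac{(p(y)-q(y))^2}{t\,(p(y)+q(y))+|p(y)-q(y)|},$$
with $0/0=0$. Each summand is the perspective of the convex function $u^2/(t+|u|)$, evaluated at $(p-q,\,p+q)$. Hence $D_t$ is jointly convex.

**Lemma A.4.** Let $p=\bigotimes_jp_j$ and $q=\bigotimes_jq_j$. Put $e_j=D_t(p_j,q_j)$ and $D=\sum_je_j$.

(i) $\mathrm{TV}(p,q)\le2D+\sqrt{8tD}$.

(ii) If $\mathrm{TV}(p,q)\le t\le1/50$, then $D\le40\,\mathrm{TV}(p,q)$.

*Proof of (i).* We may assume $D<1/2$. Let $v_j$ equal $q_j$ on the set where $|p_j-q_j|>t(p_j+q_j)$, and equal $p_j$ elsewhere. On that set, the denominator of $D_t$ is at most $2|p_j-q_j|$. Off it, the denominator is at most $2t(p_j+q_j)$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, we obtain
$$\|v_j-p_j\|_1\le2e_j<1,\qquad\|\sqrt{v_j}-\sqrt{q_j}\|_2^2\le2te_j .$$

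Let $\bar v_j=v_j/\|v_j\|_1$. In any norm, normalizing a nonzero vector at most doubles its distance to a unit vector. Hence $\mathrm{TV}(p_j,\bar v_j)\le2e_j$ and $\mathrm{Hel}^2(\bar v_j,q_j)\le8te_j$. The triangle inequality through $\bigotimes_j\bar v_j$ and subadditivity give (i).

*Proof of (ii).* We may assume $D>0$. Let
$$f_j=\frac{p_j-q_j}{t(p_j+q_j)+|p_j-q_j|}.$$
Then $|f_j|\le1$, and
$$\sum_y(p_j-q_j)f_j=e_j,\qquad\sum_y|p_j-q_j|f_j^2\le e_j,\qquad\sum_yq_jf_j^2\le e_j/t .$$
Put $\alpha=\min\{1/10,\,5t/D\}$, $\phi_j=\mathbb E_{p_j}e^{\mathrm i\alpha f_j}$ and $\psi_j=\mathbb E_{q_j}e^{\mathrm i\alpha f_j}$. Taylor's formula gives
$$|\phi_j-\psi_j-\mathrm i\alpha e_j|\le\frac{\alpha^2e_j}2,\qquad|\psi_j-1|\le\alpha,\qquad\operatorname{Re}\psi_j\ge1-\frac{\alpha^2e_j}{2t}.$$

The third bound yields $\prod_j|\psi_j|\ge1-\alpha^2D/(2t)\ge3/4$. The first two show that $z_j=\phi_j/\psi_j-1$ satisfies
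$$|z_j-\mathrm i\alpha e_j|\le\frac{3\alpha^2e_j}{2(1-\alpha)}\le\frac{\alpha e_j}6 .$$
Thus $\zeta=\sum_j|z_j|\le\frac76\alpha D$. Since $\alpha D\le5t\le1/10$,
$$\Big|\prod_j(1+z_j)-1-\sum_jz_j\Big|\le e^\zeta-1-\zeta\le\zeta^2\le\frac{\alpha D}6 .$$
It follows that $|\prod_j(1+z_j)-1|\ge\frac23\alpha D$.

The function $\exp(\mathrm i\alpha\sum_jf_j)$ has modulus one, so
$$2\,\mathrm{TV}(p,q)\ge\Big|\prod_j\phi_j-\prod_j\psi_j\Big|\ge\frac34\cdot\frac23\,\alpha D=\frac{\alpha D}2 .$$
If $\alpha=5t/D$, this contradicts $\mathrm{TV}(p,q)\le t$. Hence $\alpha=1/10$, which gives (ii). ∎

**Proof of Lemma 4.6.** Let the maximum be $t$, attained at $x^*$. Suppose first that $0<t\le1/50$.

Let $p_j,q_j$ be the factors of $P,Q$, with scopes $A_j,B_j$, and put $C_j=A_j\cap B_j$. For a list of scopes $\mathbf U=(U_j)$, write $P^{\mathbf U}=\bigotimes_jp_{j,U_j}(x^*)$, and define $Q^{\mathbf U}$ likewise. By (1),
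$$P(\cdot|x^*)=P^{\mathbf A},\qquad Q^{\mathbf A}=Q^{\mathbf C},\qquad P^{\mathbf C}=P^{\mathbf B},\qquad Q^{\mathbf B}=Q(\cdot|x^*).$$
By the triangle inequality, some $\mathbf U\in\{\mathbf A,\mathbf B,\mathbf C\}$ has $\mathrm{TV}(P^{\mathbf U},Q^{\mathbf U})\ge t/3$. For this list,
$$\begin{aligned}\frac t{100}&\le\sum_jD_t\big(p_{j,U_j}(x^*),q_{j,U_j}(x^*)\big)\\&\le n^Z\,\mathbb E\sum_jD_t\big(p_j(X),q_j(X)\big)\\&\le40\,n^Z\,\mathbb E\,\mathrm{TV}\big(P(\cdot|X),Q(\cdot|X)\big).\end{aligned}$$
The first line is Lemma A.4(i), since $0.02+\sqrt{0.08}<1/3$. The second uses Jensen's inequality, $D_t\ge0$, and the fact that every cell has probability at least $n^{-Z}$. The third is Lemma A.4(ii), which applies at every $X$ because $t$ is the maximum.

Now suppose that $t>1/50$. In both kernels, replace each output coordinate by the symbol 1, independently with probability $s$. This preserves sparseness and does not increase TV at any $x$. The maximal TV is continuous in $s$ and vanishes at $s=1$, so it equals $1/50$ for some $s$. The first case then gives $1/50\le4000\,n^Z\,\mathbb E\,\mathrm{TV}$ for the original kernels. Since $t\le1$, the claim follows. ∎

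**Proof of Theorem 4.7.** We draw $X$ uniformly and $Y\sim P_1(\cdot|X)$. By Lemma A.2 and Assumption 2, it suffices to plan on a kernel $\widehat P$ with
$$\max_x\mathrm{TV}\big(\widehat P(\cdot|x),P_{\mathcal G}(\cdot|x)\big)\le\epsilon/H^2+O(\min\{d_S,n^Z\}\lambda). \tag{6}$$

*Case $d_S\le n^Z$.* Run Algorithm 1 with TV in place of Hel. The law of $Y[j]$ in a cell is within $\lambda/2$ of $p_{j,U}(x)$ in TV. Hence (2) holds for TV, with $\tau+\lambda/2$ in place of $\tau$.

The selection argument uses only (1) and the triangle inequality, so the left side of (6) is at most $5d_S(\tau+\lambda/2)$. Taking $K=\lceil100H^4d_S^2n^Z(n+L)/\epsilon^2\rceil$ gives (6) within the claimed budget.

*Case $d_S>n^Z$.* Put $\eta=\epsilon/(5C_0n^ZH^2)$ and $N=\lceil nd_S/\eta\rceil$. Let $\mathcal F$ be the set of $Z$-sparse kernels whose table entries are multiples of $1/N$. Some member of $\mathcal F$ is within $\eta$ of $P_{\mathcal G}$ in TV at every $x$, and
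$$\log|\mathcal F|\le d_S\big(Z\log d+n^{Z+1}\log(N+1)\big).$$

Identify each kernel with the joint law of $(X,Y)$. We use Yatracos's minimum distance estimate (Devroye and Lugosi 2001, Theorem 6.3). It returns $\widehat P\in\mathcal F$ with
$$\mathrm{TV}(\widehat P,P_1)\le3\min_{Q\in\mathcal F}\mathrm{TV}(Q,P_1)+2\Delta,$$
where $\Delta$ is the largest deviation between empirical and true probability over the sets $\{Q>Q'\}$, for $Q,Q'\in\mathcal F$.

By Hoeffding's inequality, $\Delta\le\eta$ with probability at least $1-\delta$ once
$$K\ge\frac{\log(2|\mathcal F|^2/\delta)}{2\eta^2}=\widetilde O(H^4d_Sn^{3Z+1}/\epsilon^2).$$
On this event, $\mathrm{TV}(\widehat P,P_{\mathcal G})\le3(\lambda/2+\eta)+2\eta+\lambda/2=2\lambda+5\eta$. The joint distance equals the average of the conditional distances. Lemma 4.6 therefore bounds the left side of (6) by $2C_0n^Z\lambda+\epsilon/H^2$. ∎

**Proof of Theorem 4.8.** Put
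$$m=\lfloor d_S/2\rfloor,\qquad T=\lceil3d_S/\kappa\rceil,\qquad q=\min\Big\{\frac\lambda{2T},\frac1{mH}\Big\}.$$
Since $d_S/\kappa\ge\log_2(4K)\ge2$ and $\kappa\ge16$, we have
$$\max\{2em/n^Z,\ \log_2(4K)\}\le T\le4d_S/\kappa\le m-1,\qquad m/T\ge\kappa/12 .$$

*The instances.* Choose $m$ disjoint blocks of $Z$ action features, and draw a uniform secret $\theta\in([n]^Z)^m$. Block $j$ of an action $a$ *matches* if it equals $\theta_j$. Let $N(a)$ be the number of matching blocks.

The state has $m$ pulses and $m$ latches, all initially off. Any remaining feature is constant. Under $P_{\mathcal G}$, pulse $j$ is on at the next step with probability $q$ if block $j$ matches, and is off otherwise. Latch $j$ is on at the next step exactly when it or pulse $j$ is on. This kernel is $Z$-sparse.

For $i\in[m]$, the kernel $P_i$ agrees with $P_{\mathcal G}$ with one exception: all pulses are suppressed when fewer than $T$ blocks other than block $i$ match. Let $\mathbb M=\{P_1,\dots,P_m\}$ and $\mathbb U=\mathbb M\cup\{P_{\mathcal G}\}$.

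Suppression implies $N(a)\le T$, so it changes the kernel by at most $2Tq\le\lambda$ in $L_1$. This gives sufficiency.

For diversity, start from the action $\theta$ and alter one coordinate of block $j$. In every $P_i$, this changes the probability of pulse $j$ from $q$ to $0$, so all edges of $\mathcal G$ are present. For $i\ne j$, pulse $j$ does not depend on block $i$ under $P_i$. Hence no other edge survives the intersection.

*The loss.* The test environment is $P_{\mathcal G}$, and the reward is 1 when some latch is on. Put $W=qm\binom{H-1}2$. Always playing $\theta$ earns
$$\sum_{h=3}^H\big(1-(1-q)^{m(h-2)}\big)\ge W/2 .$$

Run the learner against a null model in which pulses never turn on. Its queries and its output policy $\pi_0$ are independent of $\theta$. For a fixed action $a$, the count $N(a)$ is binomial with parameters $m$ and $n^{-Z}$, so
$$\Pr(N(a)\ge T)\le\Big(\frac{em}{n^ZT}\Big)^T\le2^{-T}\le\frac1{4K}.$$
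With probability at least $3/4$, the real run therefore coincides with the null run and outputs $\pi_0$.

The actions of $\pi_0$ along the all-off history are also independent of $\theta$. Averaged over $\theta$, the first pulse occurs at any given transition with probability at most $qm/n^Z$. The expected value of $\pi_0$ is thus at most $W/n^Z\le W/16$. By Markov's inequality, its value is at most $W/4$ with probability at least $3/4$.

Both events hold with probability at least $1/2$, and hence they do so for some fixed $\theta$. On these events, the loss is at least
$$\frac W4\ge\frac{H^2}{36}\min\Big\{\frac{\kappa\lambda}{24},\frac1H\Big\}\ge\frac1{864}\min\{\kappa\lambda H^2,H\}.\qquad∎$$

### Proofs of Section 4.4

**Proof of Theorem 4.9.** Call a set $R\ni z$ *clean* for $(j,z)$ if $R\cap Z_j\subseteq\{z\}$. For such a set, $p_j(x^R)=p_j(x^{\{z\}})$. Each of the following events fails with probability at most $\delta/4$.

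1. *Every cell contains a base point.* A given cell is missed with probability at most $e^{-B/n^Z}\le e^{-L}$.
2. *At all $N$ points, every $\widehat p_j$ is within $\tau$ of $p_j$ in Hellinger distance.* This follows from evenness and Lemma A.1 with $u=L+\log N$.
3. *For every $(j,z)$, more than half of the sets containing $z$ are clean.* Give a set the score $\chi=1$ if it is clean, $\chi=-1$ if it contains $z$ and is not clean, and $\chi=0$ otherwise. Given $z\in R$, the set is clean with probability at least $3/4$, so $\mathbb E2^{-\chi}\le1-1/(32Z)$. The $G$ scores therefore have a nonpositive sum with probability at most $e^{-L}$.

Assume all three events. If $z\notin Z_j$, every clean set gives an empirical distance of at most $2\tau$, so $z\notin\widehat Z_j$. Hence $\widehat Z_j\subseteq Z_j$.

If $z\in Z_j\setminus\widehat Z_j$, then at each base point some clean set gives an empirical distance of at most $2\tau$. Consequently,
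$$\mathrm{Hel}\big(p_j(x),p_j(x^{\{z\}})\big)\le4\tau$$
at every base point. The left side depends only on $x[Z_j]$, so by event 1 the bound holds for all $x$.

Now let $x$ and $x'$ agree on $\widehat Z_j$. Reset the coordinates in $Z_j\setminus\widehat Z_j$ one at a time in both points. The resulting points agree on $Z_j$, so $\mathrm{Hel}(p_j(x),p_j(x'))\le8Z\tau$.

By event 1, step 4 always finds a base point. Each output factor is therefore within $(8Z+1)\tau\le9Z\tau$ of the true factor, and
$$\max_x\mathrm{Hel}\big(\widehat P(\cdot|x),P_{\mathcal G}(\cdot|x)\big)\le9Z\tau\sqrt{d_S}=\tfrac34\,\epsilon H^{-3/2}.$$
Lemma A.2 bounds the evaluation error by $\epsilon/2$, and we conclude as in Theorem 4.2.

Finally, $N=O(Zn^ZL^2)$ and $\log N=O(L)$, so the number of samples is $O\big(Z^3L^2\,H^3d_Sn^Z(n+L)/\epsilon^2\big)$. Every step takes time polynomial in this number and in $d$. ∎
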